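\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,framed}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Hnull}{\mathcal{H}_0}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\FWER}{FWER}
\DeclareMathOperator{\Poi}{Poisson}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{specif}{Specification}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{flushleft}
{\Large\textbf{Multiple testing calibrated under the global null}}
\end{flushleft}
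\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Summary}
Tuning a multiple testing procedure to the data, for example by picking the most favourable hypothesis weights, produces a count of discoveries that has no error guarantee. We determine when a valid, randomized procedure can match such a count on every dataset. The null p-values are assumed to be super-uniform, mutually independent and independent of the other p-values. The count may be any monotone function of the p-values below a cutoff $\tau$ that moves by at most one when a single p-value changes. The answer then depends only on how the count behaves on pure noise.

Let $N_u$ be the count obtained when global-null p-values, on the exponential scale, are divided by $u$. The smallest false discovery rate (FDR) at which the count can be matched is $\sup_{u\ge1}\PP[N_u>0]/u$, up to a factor of $4$. The smallest expected number of false discoveries is $\sup_{u\ge1}\EE[N_u]/u$, up to a factor of $14$, provided this supremum is at most $1/4$. The factor $14$ becomes $1+\varepsilon$ if $6\varepsilon^{-1}\log(2/\varepsilon)$ discoveries are given up. These statements hold up to explicit corrections, which are negligible when $\tau$ times the largest possible count is small relative to the error level.

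Two consequences follow. Every monotone global test, applied to p-values divided by roughly the desired error level, can be made to name individual discoveries. And for every class of hypothesis weights, in a large-scale regime that we specify, the minimax number of discoveries lost by having to learn the weights is asymptotically equal to the number that naive weight optimization gains on pure noise.

\medskip
\noindent\textbf{Keywords:} False Discovery Rate, Family-Wise Error Rate, global null, Independent Hypothesis Weighting, optimal stopping, p-value weighting

\section{Introduction}

Large screens rarely come as a bare list of p-values $\bP=(P_1,\dots,P_m)$. Covariates, annotations or spatial structure suggest where the signals may lie, and the analyst would like to let the data choose among these suggestions. Suppose that the covariates define a class $\cW$ of weight vectors, each averaging to one. The weighted Bonferroni procedure \citep{genovese} at level $\alpha$ with the most favourable weights reports
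\begin{equation}\label{eq:naive}
N(\bP)=\max_{w\in\cW}\#\{i:P_i\le \alpha w_i/m\}
\end{equation}
discoveries. It does not in general control the family-wise error rate (FWER), since a null p-value that is small by chance attracts weight.

\citet{ih} demonstrated this kind of overfitting by simulating under the global null, and removed it by cross-weighting: the weights in each fold of hypotheses are learned from the other folds. For the FDR they also showed that nothing is lost asymptotically when the learned weights converge. Their work suggests two questions. How many of the discoveries in \eqref{eq:naive} must \emph{any} valid procedure give up? And does a simulation under the global null reveal the whole difficulty, or do mixtures of null and non-null hypotheses create further obstacles?

The second question reaches beyond weights. Error control under the global null is called weak control, and a procedure that has it may fail badly as soon as one hypothesis is non-null. We show that, for a broad class of analyses, good behaviour under a rescaled global null nevertheless implies that \emph{another} procedure makes as many discoveries and has strong control.

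\subsection{Calibration under the global null}

We describe an analysis by its \emph{target} $f(\bP)$, the number of discoveries that it would like to report. We require that $f$ be monotone, that it ignore p-values above a cutoff $\tau$, and that no single p-value move it by more than one. The count \eqref{eq:naive} is a target for every closed class $\cW$. So is the indicator of any monotone global test based on the p-values below $\tau$.

Let $\bE$ be a vector of $m$ independent standard exponential variables, that is, global-null p-values on the scale $-\log(1-p)$. Define
\begin{equation}\label{eq:rates}
\alpha(f)=\sup_{u\ge1}\frac{\PP[f(\bE/u)>0]}{u},\qquad
\lambda(f)=\sup_{u\ge1}\frac{\EE[f(\bE/u)]}{u}.
\end{equation}
Both numbers can be approximated by running the analysis on simulated noise.

Now consider the randomized procedures that make at least $f(\bP)$ discoveries on every dataset. Let $\alpha^*(f)$ and $\lambda^*(f)$ be the smallest FDR and the smallest expected number of false discoveries that such a procedure can guarantee, over all configurations with independent nulls (Assumption~\ref{as:indep}). Theorems~\ref{thm:fdr} and~\ref{thm:pfer} give
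\begin{equation}\label{eq:headline}
\alpha(f)-\tau\;\le\;\alpha^*(f)\;\le\;\frac{4\,\alpha(f)}{1-\tau},
\qquad\quad
\lambda(f)-\tau\max f\;\le\;\lambda^*(f)\;\le\;\frac{14\,\lambda(f)}{1-\tau},
\end{equation}
where the last inequality assumes $\lambda(f)\le1/4$. No factor $\log m$, symmetry or complexity measure enters. If a bounded number of discoveries may be lost, the constant $14$ can be brought arbitrarily close to one.

The procedures visit the hypotheses in random order. Each p-value is judged by how far it advances the target against a background of synthetic null p-values, which we call \emph{decoys}.

\subsection{Related work}

Finite-sample error control with learned weights has been obtained by cross-weighting \citep{ih}, by leave-one-out weights computed from censored p-values \citep{zhao}, and by masking \citep{adapt,duan}. These results certify a given scheme, but do not say how many discoveries the best scheme could make. \citet{sabha} bound the FDR inflation of their method by a Rademacher complexity of the weight class. \citet{durand} and \citet{cars} recommend a preliminary global test as a safeguard, without a finite-sample guarantee under other configurations.

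The general route from global tests to individual discoveries is closed testing \citep{marcus}, recently extended to the FDR by \citet{xu}. It characterizes valid procedures through a test or e-value for each of the $2^m$ intersection hypotheses. A closed test can reject the global null and name no hypothesis; see \citet{romano} on consonance. Our criteria involve a one-parameter family of distributions, and our procedures make a prescribed number of discoveries.

Reductions to the global null are known for particular procedures, such as maximum tests under subset pivotality \citep{westfall} and the Benjamini--Hochberg procedure \citep{su}. We are not aware of a two-sided result such as \eqref{eq:headline} for general targets. Section~\ref{sec:further} credits the ideas that we borrow from other fields.

\subsection{Outline}

Section~\ref{sec:targets} states the two characterizations. Section~\ref{sec:order} proves the lemma behind all of our error bounds. Section~\ref{sec:weights} computes the cost of learning weights. Section~\ref{sec:further} covers further connections and Section~\ref{sec:disc} discusses limitations. The remaining proofs are in the Supplement.

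\section{Which targets can be attained?}\label{sec:targets}

We condition on all covariates and treat them as fixed. A procedure may use external randomness. It makes $R$ discoveries, of which $V$ belong to the set $\Hnull$ of nulls. As usual, $\FWER=\PP[V\ge1]\le\EE[V]$ and $\FDR=\EE[V/(R\vee1)]$.

\begin{assumption}[Independent nulls]\label{as:indep}
The null p-values $(P_i)_{i\in\Hnull}$ are mutually independent and independent of $(P_i)_{i\notin\Hnull}$. Each satisfies $\PP[P_i\le t]\le t$ for all $t\in[0,1]$.
\end{assumption}

Assumption~1 of \citet{ih} implies this, conditionally on the covariates. The non-null p-values may have any joint law. Every error guarantee below is required to hold for all $\Hnull$ and all distributions that satisfy Assumption~\ref{as:indep}.

\begin{specif}[Target]\label{sp:target}
A target with cutoff $\tau\in(0,1)$ is a measurable function $f:[0,\infty)^m\to\{0,1,2,\dots\}$ such that:
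\begin{enumerate}[label=(\alph*),nosep]
\item $f$ is non-increasing in each coordinate.
\item Changing one coordinate changes $f$ by at most one.
\item Replacing a coordinate larger than $\tau$ by $1$ leaves $f$ unchanged, and $f(1,\dots,1)=0$.
\end{enumerate}
\end{specif}

We write $\kappa=-\log(1-\tau)/\tau$. This factor lies between $1$ and $1/(1-\tau)$.

\subsection{FDR control with decoys}

Our simplest procedure needs only the ability to evaluate $f$.

\begin{framed}
\noindent\textbf{Algorithm 1: Pivotal testing with decoys}\\
\textbf{Input:} p-values $\bP$, a target $f$, a window $L\in(0,\infty)$.
\begin{enumerate}[nosep]
\item Draw $u\sim U[0,L]$ and a fresh vector $\bE$, and set $\bQ=\bE/u$. Repeat both draws until $f(\bQ)=0$.
\item Visit the hypotheses in uniformly random order. At hypothesis $i$, replace $Q_i$ by $Q_i\wedge P_i$. Call $i$ \emph{pivotal} if this increases $f(\bQ)$.
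\item Reject the first $f(\bP)$ pivotal hypotheses.
\end{enumerate}
\end{framed}

During Step 2, $f(\bQ)$ climbs in unit steps from $0$ to at least $f(\bP)$. The algorithm therefore makes exactly $f(\bP)$ discoveries.

\begin{thm}[The FDR of a target]\label{thm:fdr}
Let $f$ be a target with cutoff $\tau$, and let $Z_L=\int_0^L\PP[f(\bE/u)=0]\,du$.
\begin{enumerate}[label=(\alph*),nosep]
\item Under Assumption~\ref{as:indep}, Algorithm 1 has
\[\FDR\le \frac{3}{2(1-\tau)Z_L}.\]
If $f\le1$, it has $\FWER\le\kappa/Z_L$.
\item If $\alpha(f)\le\alpha$ for some $\alpha\in(0,1)$, then the choice $L=1/\alpha$ gives $\FDR\le 3\alpha/\{(1-\tau)(1-\alpha^2)\}$.
\item Any procedure that makes at least one discovery whenever $f(\bP)>0$ has worst-case FDR at least $\alpha(f)-\tau$.
\end{enumerate}
\end{thm}

Since $\FDR\le1$, parts (b) and (c) yield the first pair of inequalities in \eqref{eq:headline}. Note that $\alpha(f)$ depends only on the event $\{f>0\}$. Up to a constant factor and the correction $\tau$, making all $f(\bP)$ discoveries costs no more FDR than making the first.

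Call a global test \emph{monotone} if lowering a p-value never turns rejection into acceptance. It may use the covariates in any way.

\begin{cor}[Monotone global tests can name discoveries]\label{cor:global}
Take a non-randomized monotone global test with rejection probability $\beta<1$ under independent uniform p-values. Fix $\tau\in(0,1)$ and apply the test to the vector $(\bP/\tau)\wedge1$. Let $r(\bP)$ be the smallest number of its entries that must be set to $1$ for the test to accept. Under Assumption~\ref{as:indep}:
\begin{enumerate}[label=(\alph*),nosep]
\item One can make a discovery whenever the test rejects, with $\FWER\le-\log(1-\tau)/(1-\beta)$.
\item One can always make $r(\bP)$ discoveries, with $\FDR\le3\tau/\{2(1-\tau)(1-\beta)\}$.
\end{enumerate}
\end{cor}

\begin{proof}
Both $r$ and $r\wedge1$ are targets with cutoff $\tau$. For $u\le1/\tau$, the entries of $(\bE/(u\tau))\wedge1$ are independent and super-uniform, so $\PP[r(\bE/u)=0]\ge1-\beta$. Hence $Z_{1/\tau}\ge(1-\beta)/\tau$, and Theorem~\ref{thm:fdr}(a) applies.
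\end{proof}

The number $r(\bP)$ is a closed-testing lower confidence bound for the number of non-nulls \citep{goeman}. Such a bound says how many signals there are. The corollary produces a list of that length.

The division by $\tau$ cannot be avoided. Consider the test that rejects when at least $(1+\eta)mt$ of its inputs are at most $t$, where $\eta\to0$, $t/\eta\to0$ and $\eta^2mt\to\infty$. Its level tends to zero. The associated target $r$ also has cutoff $t\tau$, and $\PP[r(\bE/u)>0]\to1$ at $u=(1+2\eta)/\tau$. By Theorem~\ref{thm:fdr}(c), naming even one discovery whenever this test rejects costs an FDR of at least $\tau(1-o(1))$.

\subsection{Control of the expected number of errors and of the FWER}

When errors are counted rather than taken as a proportion, the size of the target matters too. We now allow a procedure to fall short of its target.

\begin{defn}[Attainability]
A target $f$ is \emph{attainable with budget $\lambda$ and loss $\rho\ge0$} if some procedure satisfies $\EE[V]\le\lambda$ under Assumption~\ref{as:indep}, and $\EE[R\mid\bP]\ge f(\bP)-\rho$ for every value of $\bP$.
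\end{defn}

We compare attainability with the following condition on the growth of the target under noise:
\begin{equation}\label{eq:cond}
\mathsf{C}(\lambda,\rho):\qquad \EE[f(\bE/u)]\le\lambda u+\rho\quad\text{for all }u\ge1 .
\end{equation}

\begin{thm}[Growth under the global null characterizes attainability]\label{thm:pfer}
Let $f$ be a target with cutoff $\tau$ and $f\le B$. Let $\lambda>0$ and $\rho\ge0$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $f$ is attainable with budget $\lambda$ and loss $\rho$, then $\mathsf{C}(\lambda+B\tau,\rho)$ holds. If some procedure has $\FWER\le1-e^{-\lambda}$ and always makes at least $f(\bP)-\rho$ discoveries, then $\mathsf{C}(\lambda+B\tau,\,\rho+\lambda+B\tau)$ holds.
\item If $\mathsf{C}(\lambda,\rho)$ holds with $\lambda\le1$, then for every $\varepsilon\in(0,1]$, $f$ is attainable with budget $(1+\varepsilon)\kappa\lambda$ and loss $\rho+6\varepsilon^{-1}\log(2/\varepsilon)$.
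\item If $\mathsf{C}(\lambda,0)$ holds with $\lambda\le1/4$, then $f$ is attainable with budget $14\kappa\lambda$ and loss $0$.
\end{enumerate}
The procedures in (b) and (c) each have two versions. In the first, $V$ is stochastically dominated by a Poisson variable whose mean is the stated budget. In the second, $R\ge\lfloor f(\bP)-\text{loss}\rfloor$ holds surely.
\end{thm}

The first version bounds $\PP[V\ge k]$ for every $k$. Part (a) and the second version of (c) give the second pair of inequalities in \eqref{eq:headline}. The additional loss in (b) depends on neither $m$ nor $f$. For large targets with $B\tau\ll\lambda$, the necessary and the sufficient condition therefore agree to first order.

The corrections are small in large screens. For \eqref{eq:naive} with $m=10^7$, $\alpha=0.05$, weights at most $20$ and the count capped at $B=1000$, we have $\tau=10^{-7}$ and $B\tau=10^{-4}$.

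\begin{example}[Bounded sensitivity is needed]
The function $f(\bP)=B\,\ind(P_1\le\lambda/B)$ satisfies $\mathsf{C}(\lambda,0)$ and every part of Specification~\ref{sp:target} except (b). If $P_1=0$ is the only non-null p-value, then any $B$ discoveries include at least $B-1$ errors. This is the familiar way in which weak control fails to give strong control.
\end{example}

\section{Error control through random order}\label{sec:order}

A \emph{pattern} is a finite multiset of points $x=(i,p)$ in $\cZ=[m]\times[0,\tau]$, where $[m]=\{1,\dots,m\}$. We write $+$ for the union of multisets, and $dx$ for counting measure times Lebesgue measure on $\cZ$. For a function $\Phi$ of patterns, put $\nabla_x\Phi(S)=\Phi(S+x)-\Phi(S)$.

A target acts on a pattern through the vector that lists the smallest $p$ for each $i$, with entry $1$ if there is none. The data form the pattern $S_{\bP}=\{(i,P_i):P_i\le\tau\}$, so that $f(S_\bP)=f(\bP)$.

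\begin{specif}[Potential]\label{sp:pot}
A measurable function $\Phi$ of patterns is a \emph{potential with rate $\lambda$} if, for every pattern $S$, the increment $\nabla_{(i,p)}\Phi(S)$ is non-negative and non-increasing in $p$, and
\[\int_{\cZ}\nabla_x\Phi(S)\,dx\le\lambda .\]
It is a \emph{unit} potential if in addition all increments are at most one.
\end{specif}

We generate the random order by independent arrival times $A_i\sim U[0,1]$. Let $S_s=\{(j,P_j):P_j\le\tau,\ A_j<s\}$. The \emph{share} of hypothesis $i$ is
\[a_i(\Phi)=\nabla_{(i,P_i)}\Phi(S_{A_i})\ \text{ if }P_i\le\tau,\qquad a_i(\Phi)=0\ \text{ otherwise.}\]
Whatever the order, the shares telescope:
\begin{equation}\label{eq:tele}
\sum_{i=1}^m a_i(\Phi)=\Phi(S_\bP)-\Phi(\emptyset).
\end{equation}

Given a unit potential, we reject hypothesis $i$ with probability $a_i(\Phi)$. This can be done with independent coins. It can also be done by systematic sampling \citep{madow}: lay half-open intervals of lengths $a_i(\Phi)$ end to end, shift them by a single $U[0,1]$ variable, and reject those that contain an integer. The second method always makes at least $\lfloor\sum_i a_i(\Phi)\rfloor$ discoveries. Both methods have the same $\EE[V]$.

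With independent coins, this is a weighted Bonferroni procedure in which each weight is learned from the p-values that arrived earlier. The rate condition takes the place of the requirement that the weights average to one.

\begin{lem}\label{lem:order}
Suppose that Assumption~\ref{as:indep} holds.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $\Phi$ be a unit potential with rate $\lambda$. With independent coins, $V$ is stochastically dominated by $\Poi(\kappa\lambda)$. In particular, $\sum_{i\in\Hnull}\EE[a_i(\Phi)]\le\kappa\lambda$.
\item Let $\Psi_0,\Psi_1,\dots$ be potentials with rate $\lambda$, and let $f$ be a target. Let $k_i$ be the value of $f(\bP)$ when $P_i$ is replaced by $1$. Then $\sum_{i\in\Hnull}\EE[a_i(\Psi_{k_i})]\le\lambda/(1-\tau)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Put $\beta_i(S)=\int_0^\tau\nabla_{(i,p)}\Phi(S)\,dp$, so that $\sum_i\beta_i(S)\le\lambda$. Let $V_s$ count the false rejections with arrival time before $s$.

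For $i\in\Hnull$, define $(S^{-i}_s,V_s^{-i})$ by running the procedure with $P_i$ replaced by $1$. This pair is independent of $P_i$, $A_i$ and the coin of $i$. It equals $(S_s,V_s)$ on the event $\{P_i>\tau\}\cup\{A_i\ge s\}$, which has probability at least $1-s\tau$. Hence, for every function $\psi\ge0$,
\begin{equation}\label{eq:swap}
\EE[\psi(S_s^{-i},V_s^{-i})]\le\EE[\psi(S_s,V_s)]/(1-s\tau).
\end{equation}

Let $q_k(s)=\PP[V_s\ge k]$. For $k\ge1$, splitting according to the identity and arrival time of the $k$th false rejection gives
\[q_k(s)=\sum_{i\in\Hnull}\int_0^s\EE\big[\ind(V_t^{-i}=k-1)\,\ind(P_i\le\tau)\,\nabla_{(i,P_i)}\Phi(S_t^{-i})\big]\,dt .\]
The increment is non-increasing in $P_i$, and $P_i$ is super-uniform. So the integrand is at most $\EE[\ind(V_t^{-i}=k-1)\beta_i(S_t^{-i})]$. Applying \eqref{eq:swap} and summing over $i$, we get
\[q_k'(s)\le\frac{\lambda}{1-s\tau}\,\{q_{k-1}(s)-q_k(s)\}\quad\text{for almost all }s.\]

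With $H(s)=\int_0^s\lambda(1-t\tau)^{-1}dt$, this reads $(e^Hq_k)'\le H'e^Hq_{k-1}$. The tail probabilities of $\Poi(H(s))$ satisfy the same relation with equality and have the same initial values. Induction on $k$ gives $q_k(1)\le\PP[\Poi(H(1))\ge k]$, and $H(1)=\kappa\lambda$.

(b) Define $\beta_i^k$ from $\Psi_k$ as above. For $i\in\Hnull$, the pair $(k_i,S_s^{-i})$ is independent of $(P_i,A_i)$, and it equals $(f(\bP),S_s)$ on $\{P_i>\tau\}$. Therefore
\[\EE[a_i(\Psi_{k_i})]\le\int_0^1\EE[\beta_i^{k_i}(S_s^{-i})]\,ds\le\frac1{1-\tau}\int_0^1\EE[\beta_i^{f(\bP)}(S_s)]\,ds .\]
Summing over $i$ completes the proof.
\end{proof}

The lemma accounts for all configurations of non-nulls at once. It remains to find a potential that lies above the target and is small at the empty pattern.

For Theorem~\ref{thm:pfer} we use the value of a game in which a player buys noise at price $\lambda$ per unit of intensity, stops at will, and collects $f$. This value is a potential with rate $\lambda$. At the empty pattern it involves the global null only. The main work is then to pass from the fixed intensities in \eqref{eq:cond} to adaptive stopping. This is possible because, for a target, linear growth of the mean already forces Poisson tails (Lemma~\ref{lem:mgf}).

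\section{The cost of learning weights}\label{sec:weights}

We return to \eqref{eq:naive}, now at level $\lambda\in(0,1/2]$. Let $\cW$ be any non-empty closed set of vectors $w\ge0$ with $\sum_iw_i=m$. Let $w_{\max}$ be the largest weight in the class, and put $\tau=\lambda w_{\max}/m$. Then $N(\bP)=\max_{w\in\cW}\#\{i:P_i\le\lambda w_i/m\}$ is a target with cutoff $\tau$.

\begin{defn}[Overfit]
Let $\Pi_1,\dots,\Pi_m$ be independent unit-rate Poisson counting processes. For $b\ge0$, set
\[M(b)=\EE\Big[\max_{w\in\cW}\sum_{i=1}^m\Pi_i(bw_i/m)\Big],\qquad\Delta(b)=M(b)-b .\]
\end{defn}

In this Poisson version of the global null, any fixed thresholds with sum $b$ make $b$ rejections on average. The overfit $\Delta(b)$ is the number of extra rejections gained by optimizing the weights. It does not depend on $\lambda$.

For a pattern $S$, let $\widetilde N(S)=\max_{w\in\cW}\#\{(i,p)\in S:p\le\lambda w_i/m\}$, where points with the same index $i$ are counted separately. The next algorithm accesses the class only through this naive optimization.

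\begin{framed}
\noindent\textbf{Algorithm 2: Decoy-weighted Bonferroni}\\
\textbf{Input:} p-values $\bP$, a class $\cW$, a level $\lambda$, an integer $B\ge1$.\\
Visit the points $x=(i,P_i)$ of $S_\bP$ in random order. Let $S$ consist of the points visited before $x$.
\begin{enumerate}[nosep]
\item Starting from $D=\emptyset$, add independent uniform points of $\cZ$ to $D$ until $\widetilde N(S+x+D)\ge B$. Record a maximizing vector $w^*$.
\item If $\widetilde N(S+D)\ge B$, retain hypothesis $i$.
\item Otherwise keep adding points until $\widetilde N(S+D)\ge B$. Reject hypothesis $i$ if the last point $(j,p)$ satisfies $p\le\lambda w_j^*/m$.
\end{enumerate}
\end{framed}

\begin{thm}[The cost of learning equals the overfit]\label{thm:weights}
In this setting, let $B\ge1$ be an integer and suppose that Assumption~\ref{as:indep} holds.
\begin{enumerate}[label=(\alph*),nosep]
\item For Algorithm 2, $V$ is stochastically dominated by $\Poi(\kappa\lambda)$, and $\FWER\le\lambda$. On every dataset,
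\[\EE[R\mid\bP]\ge \min\{N(\bP),B\}-c_B\,\Delta(B),\]
where $c_B\le2$ depends only on $B$, and $c_B\to1$ as $B\to\infty$.
\item If $\min\{N,B\}$ is attainable with budget $\kappa\lambda$ and loss $\rho$, then
\[\rho\ge\Delta(B)-\frac{\Delta(B)^2}{B}-\sqrt{\Delta(B)}-1-\frac{3(Bw_{\max})^2}{m}.\]
\item There is a procedure, which needs no choice of $B$, such that $\EE[V]\le\lambda/(1-\tau)$ and, on every dataset,
\[\EE[R\mid\bP]\ge N(\bP)-2\Delta(N(\bP))-1 .\]
\end{enumerate}
\end{thm}

\begin{cor}
Consider any sequence of problems with $\Delta(B)\to\infty$, $\Delta(B)/B\to0$ and $Bw_{\max}=O(\sqrt m)$. The smallest loss with which $\min\{N,B\}$ is attainable at budget $\kappa\lambda$ is $(1+o(1))\Delta(B)$, and Algorithm 2 achieves this to first order.
\end{cor}

\begin{proof}
The assumptions force $B\to\infty$. Combine parts (a) and (b).
\end{proof}

\begin{example}
If $\cW$ has $J$ elements, the maximal inequality for sub-gamma variables \citep[Section 2.5]{blm} gives $\Delta(b)\le\sqrt{2b\log J}+(\log J)/3$.

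If $\cW$ consists of all weights that are constant on each of $G$ groups, then $\Delta(b)\le\sqrt{2Gb}$. Indeed, the Pollaczek--Khinchine formula gives $\EE[\sup_t\{\Pi_1(t)-(1+c)t\}]=1/(2c)$ for $c>0$. Applying it within each group yields $\Delta(b)\le cb+G/(2c)$, and we optimize over $c$. By part (c), whenever the best group weights in hindsight make $N$ discoveries, a valid procedure makes at least $N-\sqrt{8GN}-1$ on average over its own randomness.
\end{example}

\section{Further relations to previous work}\label{sec:further}

\subsection{Prediction and auctions}
\citet{cover} showed that a stable benchmark for predicting binary sequences is achievable exactly when it is not too demanding on coin flips. Theorem~\ref{thm:pfer} is an analogue for multiple testing. Potentials evaluated by simulation are standard in online learning \citep{rakhlin}, and \citet{haghtalab} perturb an optimizer by a Poisson number of synthetic points. \citet{chen} characterize the attainable revenue benchmarks of truthful digital-goods auctions, through one inequality for each increasing set of bids. In such an auction a bidder's price cannot depend on that bidder's bid, much as an honest weight cannot depend on its own p-value.

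\subsection{Attribution, synthetic nulls and percolation}
Averaged over the order, the shares $a_i(\Phi)$ are the values of \citet{shapley}. Synthetic null p-values are used by \citet{gao} for a different purpose, namely to choose the FDR level. Identity \eqref{eq:russo} below is the Margulis--Russo formula. The use of a correlation inequality in Lemma~\ref{lem:mgf} adapts a device that \citet{grimmett} applied to Hamming distances in the random-cluster model.

\section{Discussion}\label{sec:disc}

Running a pipeline on simulated noise is usually regarded as a sanity check. For monotone counts of bounded sensitivity and independent nulls, the same experiment at several noise intensities determines, within the bounds \eqref{eq:headline}, the error level at which the count can be delivered.

The results have limits. We match the number of discoveries of an analysis, and the list itself may differ. The procedures are randomized. They require independent nulls, whereas cross-weighted Bonferroni tolerates dependence within folds. The general potential behind Theorem~\ref{thm:pfer} is defined by dynamic programming, and we make no claim that it can be computed efficiently. We have not studied the algorithms numerically.

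The lower bound of Theorem~\ref{thm:weights} is a worst case over datasets, so smaller losses may be possible in smooth models. Finally, the number of Benjamini--Hochberg rejections is not a target, because one p-value can change it greatly. Extending the characterization to such counts, and finding the best constants in \eqref{eq:headline}, remain open.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\noindent{\Large\textbf{Supplement}}

\section{Preliminary lemmas}

\subsection{The noise process}

Consider a Poisson process on $\cZ\times[0,\infty)$ with intensity $dx\,du$, and let $D_u$ be the pattern of points that have arrived by time $u$. Stopping times refer to the natural filtration of $(D_u)$. For a target $f$, the variable $f(D_u)$ has the law of $f(\bE/u)$. We write $g(u)=\EE[f(D_u)]$, which is non-decreasing in $u$.

Let $h$ be a function of patterns that grows at most polynomially in the number of points $|S|$. Conditioning on $|D_u|$ and differentiating the Poisson series gives
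\begin{equation}\label{eq:russo}
\frac{d}{du}\EE[h(D_u)]=\int_\cZ\EE[\nabla_xh(D_u)]\,dx=\frac1u\Cov(h(D_u),|D_u|).
\end{equation}
We also use the Harris--FKG inequality \citep[Chapter 20]{last}: two square-integrable functions of a Poisson process that are both non-decreasing under addition of points have non-negative covariance.

\begin{lem}[The mean controls the tails]\label{lem:mgf}
For every target $f$, every $u>0$ and every real $\theta$,
\[\log\EE[e^{\theta f(D_u)}]\le\int_0^\theta g(ue^t)\,dt .\]
\end{lem}

\begin{proof}
Denote the left side by $K(\theta,u)$. By Specification~\ref{sp:target}(b), the function $|S|-f(S)$ is non-decreasing in $S$. For $\theta\ge0$, so is $e^{\theta f(S)}$. The Harris--FKG inequality gives
\[\Cov(e^{\theta f(D_u)},f(D_u))\le\Cov(e^{\theta f(D_u)},|D_u|).\]
Dividing by $\EE[e^{\theta f(D_u)}]$ and using \eqref{eq:russo}, we obtain $\partial_\theta K-g(u)\le u\,\partial_uK$. For $\theta\le0$, the function $e^{\theta f}$ is non-increasing and this inequality is reversed.

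Let $\varphi(t)=K(\theta-t,ue^t)$ for $t$ between $0$ and $\theta$. Then $\varphi(0)=K(\theta,u)$ and $\varphi(\theta)=0$. We have shown that $\varphi'(t)\ge-g(ue^t)$ if $\theta\ge0$, and that $\varphi'(t)\le-g(ue^t)$ if $\theta\le0$. Integration gives the claim in both cases.
\end{proof}

\subsection{Rescaled noise is a two-groups model}

\begin{lem}\label{lem:two}
Let $1\le u<1/\tau$ and $q=1/u-\tau$. There is a mixture of distributions satisfying Assumption~\ref{as:indep} under which $f(\bP)$ stochastically dominates $f(D_u)$ for every target with cutoff $\tau$, and under which every procedure satisfies
\[\EE[V]\ge q\,\EE[R],\qquad\FDR\ge q\,\PP[R>0],\qquad\PP[V=0]\le\EE[e^{-qR}].\]
\end{lem}

\begin{proof}
Make each hypothesis null independently with probability $\pi=(1-u\tau)/(1-\tau)$. Draw null p-values from $U[0,1]$ and the others from $U[0,\tau]$, independently. Given the null set, Assumption~\ref{as:indep} holds.

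Marginally, the $P_i$ are independent with density $\pi+(1-\pi)/\tau=u$ on $[0,\tau]$. Since $ut\ge1-e^{-ut}$, the stochastic domination follows from monotonicity of $f$.

Given $\bP$ and the external randomness, the hypotheses are null independently. The conditional probability is $\pi/u\ge q$ if $P_i\le\tau$, and it is $1$ otherwise. The three inequalities follow.
\end{proof}

Any error bound that holds under Assumption~\ref{as:indep} also holds under this mixture, by averaging.

\section{FDR control: Proof of Theorem~\ref{thm:fdr}}

\begin{proof}
(a) For $j\ge1$, define
\[\Phi_j(S)=\frac1{Z_L}\int_0^L\PP[f(D_u)=0,\ f(S+D_u)\ge j]\,du .\]
Its increments lie in $[0,1]$ and are non-increasing in $p$. Dropping the restriction $f(D_u)=0$ from the increments and applying \eqref{eq:russo}, we get
\[\int_\cZ\nabla_x\Phi_j(S)\,dx\le\frac1{Z_L}\int_0^L\frac{d}{du}\PP[f(S+D_u)\ge j]\,du\le\frac1{Z_L}.\]
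So $\Phi_j$ is a unit potential with rate $1/Z_L$.

By construction, $\Phi_j(S)$ is the probability that $f$ is at least $j$ when $S$ is merged with the decoys accepted in Step 1. Given $\bP$ and the order, hypothesis $i$ is therefore the $j$th pivotal hypothesis with probability $a_i(\Phi_j)$. If $f\le1$, Lemma~\ref{lem:order}(a) applied to $\Phi_1$ gives $\FWER\le\kappa/Z_L$.

In general,
\[\FDR=\sum_{i\in\Hnull}\EE\Big[\frac{1}{f(\bP)\vee1}\sum_{j=1}^{f(\bP)}a_i(\Phi_j)\Big].\]
Put $\Psi_0=\Phi_1$, and for $k\ge1$ put
\[\Psi_k=\frac1k\sum_{j=1}^k\Phi_j+\frac{\Phi_{k+1}}{k+1}.\]
Each $\Psi_k$ is a potential with rate $3/(2Z_L)$. Because $f(\bP)\in\{k_i,k_i+1\}$, the variable inside the $i$th expectation is at most $a_i(\Psi_{k_i})$. Lemma~\ref{lem:order}(b) gives the bound.

(b) We have $\PP[f(D_u)>0]\le\alpha\max\{u,1\}$ for all $u>0$. Hence
\[Z_{1/\alpha}\ge(1-\alpha)+\frac{(1-\alpha)^2}{2\alpha}=\frac{1-\alpha^2}{2\alpha}.\]

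(c) For $1\le u<1/\tau$, Lemma~\ref{lem:two} shows that the worst-case FDR is at least
\[(1/u-\tau)\,\PP[f(D_u)>0]\ge\PP[f(D_u)>0]/u-\tau .\]
For $u\ge1/\tau$ the right side is not positive. Take the supremum over $u\ge1$.
\end{proof}

\section{Attainability: Proof of Theorem~\ref{thm:pfer}}

\subsection{Necessity: Proof of part (a)}

Suppose that $f$ is attainable with budget $\lambda$ and loss $\rho$. For $1\le u<1/\tau$, Lemma~\ref{lem:two} gives $(1/u-\tau)(g(u)-\rho)\le\lambda$. Since $g\le B$, it follows that $g(u)-\rho\le(\lambda+B\tau)u$. For $u\ge1/\tau$, this inequality follows from $g\le B$ alone.

For the FWER statement, fix $u\ge1$, and put $v=u+1$ and $q=1/v-\tau$. We must show that $g(u)-\rho\le(\lambda+B\tau)v$, and we may again assume $v<1/\tau$. By Lemma~\ref{lem:two}, and then Lemma~\ref{lem:mgf} with $\theta=-q$,
\[e^{-\lambda}\le\EE[e^{-qR}]\le e^{q\rho}\,\EE[e^{-qf(D_v)}]\le\exp\{q\rho-q\,g(ve^{-q})\}.\]
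As $ve^{-q}\ge v-vq\ge u$, we get $q(g(u)-\rho)\le\lambda$. We conclude as before. \qed

\subsection{A potential from optimal stopping}

\begin{lem}\label{lem:snell}
Let $f$ be a target and $\gamma>0$. Suppose that $\EE[f(D_\sigma)-\gamma\sigma]\le\ell$ for all stopping times $\sigma$ with finite mean. Then $f$ is attainable with budget $\kappa\gamma$ and loss $\ell$, in both versions described in Theorem~\ref{thm:pfer}.
\end{lem}

\begin{proof}
Let $\nu=m\tau$ be the total mass of $\cZ$. Set $\Phi^{(0)}=f$ and
\[\Phi^{(n+1)}(S)=\max\Big\{f(S),\ \frac1\nu\int_\cZ\Phi^{(n)}(S+x)\,dx-\frac\gamma\nu\Big\}.\]
By induction, the sequence is non-decreasing in $n$ and bounded by $\max f$. Each $\Phi^{(n)}$ has increments in $[0,1]$, and $\Phi^{(n)}(S+(i,p))$ is non-increasing in $p$, because both properties are preserved by averages and maxima.

The limit $\Phi$ inherits these properties and satisfies the recursion. In particular $\Phi\ge f$ and $\nu\Phi(S)\ge\int\Phi(S+x)\,dx-\gamma$. So $\Phi$ is a unit potential with rate $\gamma$.

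By backward induction, $\Phi^{(n)}(\emptyset)=\EE[f(x_1+\dots+x_J)-\gamma J/\nu]$. Here $x_1,x_2,\dots$ are the successive points of the noise process, and $J\le n$ is a stopping index for this sequence. Let $\sigma$ be the arrival time of $x_J$, with $\sigma=0$ if $J=0$. The locations of the points are independent of their arrival times, so $\EE[\sigma]=\EE[J]/\nu$. Hence $\Phi^{(n)}(\emptyset)\le\ell$ for all $n$, and $\Phi(\emptyset)\le\ell$.

By \eqref{eq:tele}, the shares of $\Phi$ sum to at least $f(\bP)-\ell$. Lemma~\ref{lem:order}(a) bounds the errors. Independent coins and systematic sampling give the two versions.
\end{proof}

\subsection{Sufficiency with a bounded loss: Proof of part (b)}

For integers $j\ge1$, put $Y_j=f(D_{j/\lambda})-\rho-(1+\varepsilon)j$. By monotonicity, $j-1\le\lambda u\le j$ implies
\[f(D_u)-(1+\varepsilon)\lambda u\le Y_j+\rho+2 .\]

Let $\theta=\log(1+\varepsilon)$. Since $j/\lambda\ge1$, Lemma~\ref{lem:mgf} and $\mathsf{C}(\lambda,\rho)$ give $\log\EE[e^{\theta f(D_{j/\lambda})}]\le j\varepsilon+\rho\theta$. Thus
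\[\EE[e^{\theta Y_j}]\le e^{-j\delta},\qquad \delta=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\ge\varepsilon^2/4 .\]
By Jensen's inequality and $\theta\ge\varepsilon\log2$,
\[\EE\big[\sup_jY_j\big]\le\frac1\theta\log\sum_{j\ge1}e^{-j\delta}\le\frac1\theta\log\frac4{\varepsilon^2}\le\frac3\varepsilon\log\frac2\varepsilon .\]
Also $2\le3\varepsilon^{-1}\log(2/\varepsilon)$. So Lemma~\ref{lem:snell} applies with $\gamma=(1+\varepsilon)\lambda$ and $\ell=\rho+6\varepsilon^{-1}\log(2/\varepsilon)$. \qed

\subsection{Sufficiency without loss: Proof of part (c)}

To remove the additive loss we need a bound that is proportional to $\EE[\sigma]$, even when this mean is small. For $k\ge1$, let $T_k$ be the first time at which $f(D_u)\ge k$.

\begin{lem}\label{lem:renew}
For every stopping time $\sigma$ with finite mean and every $s>0$,
\[s\,\PP[T_k>s]\;\PP[T_k\le\sigma\wedge s]\le\EE[\sigma]\;\PP[T_k\le2s].\]
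\end{lem}

\begin{proof}
Replacing $\sigma$ by $\sigma\wedge s$, we may assume $\sigma\le s$. We may also assume $\EE[\sigma]>0$, since $T_k>0$ almost surely.

Divide time into consecutive rounds by applying the rule $\sigma$ afresh to the points that arrive after the previous round ends. By the strong Markov property, the rounds are independent and identically distributed. Call a round a success if its own points give $f\ge k$. This has probability $p=\PP[T_k\le\sigma]$.

Let $J$ be the first round that is a success or ends at a time $\ge s$. Then $\EE[J]<\infty$, and round $J$ ends by time $2s$. The first $J$ rounds contain at most one success, and by monotonicity such a success implies $T_k\le2s$. Wald's identity gives
\[p\,\EE[J]\le\PP[T_k\le2s].\]
If $T_k>s$, round $J$ cannot end before time $s$. A second use of Wald's identity gives
\[\EE[J]\,\EE[\sigma]\ge s\,\PP[T_k>s].\]
The two displays imply the claim.
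\end{proof}

Now assume $\mathsf{C}(\lambda,0)$ with $\lambda\le1/4$, and put $s_k=k/(4\lambda)\ge1$. Markov's inequality gives $\PP[T_k\le s_k]\le1/4$. Lemma~\ref{lem:mgf} with $\theta=\log2$ gives
\[\PP[T_k\le2s_k]\le2^{-k}\,\EE[2^{f(D_{2s_k})}]\le(\sqrt e/2)^k .\]
By Lemma~\ref{lem:renew}, every stopping time with finite mean satisfies
\[\PP[T_k\le\sigma]\le\PP[4\lambda\sigma>k]+\frac{16\lambda}{3k}\Big(\frac{\sqrt e}2\Big)^k\,\EE[\sigma].\]
Summing over $k\ge1$,
\[\EE[f(D_\sigma)]\le\Big\{4-\frac{16}3\log\Big(1-\frac{\sqrt e}2\Big)\Big\}\lambda\,\EE[\sigma]\le14\lambda\,\EE[\sigma].\]
So Lemma~\ref{lem:snell} applies with $\gamma=14\lambda$ and $\ell=0$. \qed

\section{Learned weights: Proof of Theorem~\ref{thm:weights}}

\subsection{Properties of the overfit}

The function $\widetilde N$ has increments in $\{0,1\}$, which are non-increasing in $p$. It is subadditive, $\widetilde N(S+S')\le\widetilde N(S)+\widetilde N(S')$, and $\widetilde N(S_\bP)=N(\bP)$. Each fixed $w$ counts the points of the noise process at rate exactly $\lambda$, and $\EE[\widetilde N(D_{b/\lambda})]=M(b)$. We need three further facts.

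\begin{enumerate}[label=(\roman*)]
\item The process $X_u=\widetilde N(D_u)-\lambda u$ is a maximum of martingales, hence a submartingale. In particular, $\Delta$ is non-negative and non-decreasing.
\item The ratios $M(b)/b$ and $\Delta(b)/b$ are non-increasing. To see this, let $b<b'$ and keep each point of $D_{b'/\lambda}$ with probability $b/b'$. A maximizer for the full pattern keeps this fraction of its count on average, so $M(b)\ge(b/b')M(b')$.
\item We have $\Var\widetilde N(D_{b/\lambda})\le M(b)$. Indeed, the Harris--FKG inequality for $\widetilde N(S)$ and $|S|-\widetilde N(S)$, together with \eqref{eq:russo}, bounds the variance by $bM'(b)$. This is at most $M(b)$ by (ii).
\end{enumerate}

\subsection{Proof of part (a)}

Let $T(S)=\inf\{u\ge0:\widetilde N(S+D_u)\ge B\}$, and define
\[\Phi(S)=B-\lambda\,\EE[T(S)].\]

\paragraph{The potential.} A maximizer for $S$ gains points at rate $\lambda$, so $\Phi\ge\widetilde N\wedge B$. The increments of $\Phi$ are non-negative and non-increasing in $p$. They vanish if $\widetilde N(S)\ge B$. Otherwise, conditioning on the first point of the noise process gives
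\[m\tau\,\EE[T(S)]=1+\int_\cZ\EE[T(S+x)]\,dx ,\]
that is, $\int\nabla_x\Phi(S)\,dx=\lambda$. So $\Phi$ is a potential with rate $\lambda$.

\paragraph{The algorithm.} Let $w^*$ be the maximizer recorded at time $T(S+x)$. Let $I$ be the number of points counted by $w^*$ that arrive in $(T(S+x),T(S)]$. At time $T(S+x)$, the vector $w^*$ counts at least $B-1$ points without $x$. The next point that it counts therefore brings $\widetilde N(S+D_u)$ to $B$, unless this has happened already.

It follows that $I\in\{0,1\}$, and that $I=1$ exactly when Algorithm 2 rejects. Optional stopping gives
\[\EE[I]=\lambda\,\EE[T(S)-T(S+x)]=\nabla_x\Phi(S).\]
Thus $\Phi$ is a unit potential, and Algorithm 2 implements it with independent coins. Lemma~\ref{lem:order}(a) gives the Poisson bound. Since $\tau\le\lambda$ and $\kappa$ increases with $\tau$, we have $\kappa\lambda\le-\log(1-\lambda)$. Hence $\FWER\le1-e^{-\kappa\lambda}\le\lambda$.

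\paragraph{The loss.} Write $T=T(\emptyset)$. By \eqref{eq:tele}, the loss is at most $\ell=\Phi(\emptyset)=\EE[X_T]\ge0$. For any stopping time $\sigma$ with finite mean, (i) and optional stopping give
\begin{equation}\label{eq:os}
\EE[\min\{\widetilde N(D_\sigma),B\}-\lambda\sigma]\le\EE[X_{\sigma\wedge T}]\le\ell .
\end{equation}
Optional stopping is justified because $|X_{u\wedge T}|\le B+\lambda T$, which is integrable.

Fix $b\ge B$ and $u=b/\lambda$. On $\{T>u\}$, subadditivity bounds $X_T-X_u$ by $\min\{\widetilde N(D'),B\}-\lambda(T-u)$, where $D'$ consists of the points that arrive in $(u,T]$. By \eqref{eq:os}, applied to the process restarted at $u$, the conditional mean of this bound is at most $\ell$. Therefore
\[\ell=\EE[X_{T\wedge u}]+\EE[(X_T-X_u)\ind(T>u)]\le\Delta(b)+\ell\,\PP[T>u].\]
Now $\PP[T\le u]\ge\PP[\Poi(b)\ge B]$. With (ii), this yields $\ell\le c_B\Delta(B)$, where
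\[c_B=\inf_{b\ge B}\frac{b}{B\,\PP[\Poi(b)\ge B]}.\]
The choice $b=B$ gives $c_B\le2$, because $B$ is a median of $\Poi(B)$. The choice $b=B+B^{2/3}$ gives $c_B\to1$. \qed

\subsection{Proof of part (b)}

Write $\Delta=\Delta(B)$ and $\eta=(Bw_{\max})^2/m$. We may assume $\Delta>0$. Put $y=B/(2\sqrt\Delta)$ and $b=B-\Delta-y$. The claimed lower bound equals
\[\frac bB\,\Delta-\frac{\sqrt\Delta}2-1-3\eta .\]
This is negative if $b\le0$. It is also negative if $0<b<1$, since then $\Delta<B$. So assume $b\ge1$, and let $u=b/\lambda\ge1$.

By (i), $M(b)\le B-y$. The inequality $(z-y)_+\le z^2/(4y)$ and (iii) give
\[\EE[(\widetilde N(D_u)-B)_+]\le\frac{B}{4y}=\frac{\sqrt\Delta}2 .\]

The target $N$ uses only the smallest point at each index. The expected number of other points in $D_u$ is $m(u\tau-1+e^{-u\tau})\le m(u\tau)^2/2\le\eta/2$. With (ii), the target $f=\min\{N,B\}$ therefore satisfies
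\[g(u)\ge b+\frac bB\,\Delta-\frac{\sqrt\Delta}2-\frac\eta2 .\]

On the other hand, $\kappa-1\le\tau$ because $\tau\le1/2$. Theorem~\ref{thm:pfer}(a) gives
\[g(u)\le(\kappa\lambda+B\tau)u+\rho\le b+b\tau+\frac{Bb\,w_{\max}}m+\rho\le b+2\eta+\rho .\]
Comparing the last two displays proves the claim. \qed

\subsection{Proof of part (c)}

For integers $k\ge0$, let
\[G_k(S)=\int_0^k\EE[\widetilde N(S+D_{b/\lambda})]\,db .\]
Its increments lie in $[0,k]$ and are non-increasing in $p$. By \eqref{eq:russo} and subadditivity,
\[\int_\cZ\nabla_xG_k(S)\,dx=\lambda\,\EE[\widetilde N(S+D_{k/\lambda})-\widetilde N(S)]\le\lambda M(k).\]
So $\Psi_k=G_{k+1}/M(k+1)$ is a potential with rate $\lambda$.

Write $n=N(\bP)$. The procedure rejects hypothesis $i$ with probability $a_i(G_n)/M(n+1)$, which is at most one because $M(n+1)\ge n+1$. Since $n\in\{k_i,k_i+1\}$, this probability is at most $a_i(\Psi_{k_i})$. Lemma~\ref{lem:order}(b), with the target $N$, gives $\EE[V]\le\lambda/(1-\tau)$.

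For the number of discoveries, we may assume $n\ge1$ and $2\Delta(n)\le n$, as the claim is trivial otherwise. A maximizer for $S_\bP$ shows that $\EE[\widetilde N(S_\bP+D_{b/\lambda})\mid\bP]\ge n+b$. By (i), it follows that $G_n(S_\bP)-G_n(\emptyset)\ge n(n-\Delta(n))$. By (ii), $M(n+1)\le(n+1)(n+\Delta(n))/n$. Hence \eqref{eq:tele} gives
\[\EE[R\mid\bP]\ge\frac{n^2}{n+1}\cdot\frac{n-\Delta(n)}{n+\Delta(n)}\ge(n-1)\Big(1-\frac{2\Delta(n)}n\Big)\ge n-2\Delta(n)-1 ,\]
as claimed. \qed

\end{document}
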